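\documentclass[conference,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\da}{\mathsf{d}_\alpha}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\Pn}{P_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\dist}{dist}

\title{$\alpha$-GAN: Sharp Estimation Rates for Every $\alpha$\\ and Every Fixed ReLU Discriminator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the loss parameter of $\alpha$-GAN affects the accuracy of the generated distribution. For $\beta$-H\"older densities on $[0,1]^d$, we find the total variation error in the worst case over generator classes, up to logarithmic factors. The result covers every fixed fully connected ReLU discriminator and every $\alpha\in(0,\infty]$, where $\alpha$ may depend on the sample size $n$. Architectures fall into exactly four types, and the effect of $\alpha$ changes sign among them. Increasing $\alpha$ helps with zero or one hidden unit, has no effect with two, and eventually hurts with three or more, unless every hidden layer has width one. Three hidden units give the minimax exponent $\beta/(2\beta+d)$ for every finite $\alpha$, whereas $\alpha=\infty$ gives $\beta/(2\beta+d+1)$ for every architecture. The same three units make the vanilla GAN minimax optimal, up to a logarithm, in Wasserstein distance for data on an unknown smoothly embedded torus.
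\end{abstract}

\section{Introduction}
A generative adversarial network (GAN)~\cite{Goodfellow} fits a generated distribution $Q$ to a real distribution $P_r$ by playing against a classifier, the discriminator. We write the discriminator as $\sigma(h(x))$, where $\sigma$ is the sigmoid and the logit $h$ belongs to a class $\cH$. Kurri \emph{et al.}~\cite{KSS} defined $\alpha$-GAN by scoring this classifier with $\alpha$-loss~\cite{Sypherd},
\begin{equation}
\ell_\alpha(1,y)=\ell_\alpha(0,1-y)=\frac{1-y^{\lambda}}{\lambda},\qquad \lambda:=1-\frac1\alpha,\qquad \alpha\in(0,\infty],
\end{equation}
which is read as $-\log y$ at $\alpha=1$. The generator minimizes, and the discriminator maximizes, the value function
\begin{equation}
V_\alpha(h;P_r,Q)=-\E_{X\sim P_r}\,\ell_\alpha(1,\sigma(h(X)))-\E_{X\sim Q}\,\ell_\alpha(0,\sigma(h(X))).
\end{equation}
The choices $\alpha=1/2$, $1$ and $\infty$ give the Hellinger, vanilla and total variation (TV) GANs.

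Which $\alpha$ should one use? Kurri, Welfert, Sypherd and Sankar~\cite{KWSS} proved that all $\alpha$ induce the same notion of convergence when the discriminator is unrestricted. For neural discriminators they bounded the estimation error by $O(n^{-1/2})$. As they point out, this bound cannot rank values of $\alpha$, because the error is itself measured with $\alpha$-loss. The same is true of the later lower bound in~\cite{Welfert}. Yet the experiments in~\cite{KWSS}, which use a logistic discriminator, show a clear gain in TV distance for large $\alpha$.

Rates in a loss-independent metric are known for particular losses. Liang~\cite{Liang} and St\'ephanovitch \emph{et al.}~\cite{SAL} obtain minimax or near-minimax rates for GANs based on integral probability metrics, and Puchkin \emph{et al.}~\cite{Puchkin} do so for the vanilla GAN. Their discriminators are nonparametric or grow with $n$. The closest work to ours is that of Gerber \emph{et al.}~\cite{Gerber}, whose halfspace discriminators correspond to a logistic discriminator at $\alpha=\infty$. They prove the upper bound $n^{-\beta/(2\beta+d+1)}$ on Sobolev balls and show that their comparison inequality is tight. They also approach the minimax rate with an activation that depends on $n$. At $\alpha=1$, a logistic discriminator only matches means~\cite{Liu}, and Gao \emph{et al.}~\cite{Gao} showed that a hidden layer changes this behavior in robust mean estimation.

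We give matching upper and lower bounds in both the loss and the architecture. Our contributions are as follows.
\begin{itemize}
\item We determine the worst-case TV error of $\alpha$-GAN, up to logarithms, for all $\alpha$ and all fixed fully connected ReLU discriminators (Theorem~\ref{thm:main}). The lower bounds concern exact minimizers of the training loss.
\item We show that the upper bounds hold for every smooth generator whose training loss reaches the noise level (Theorem~\ref{thm:upper}). In particular, three hidden units recover the rate of~\cite{Puchkin}, and no smaller network gives this guarantee.
\item For the weakest and strongest discriminator types, we show that the lower bounds persist when the generator class contains $P_r$ exactly (Theorem~\ref{thm:exact}).
\item We prove that three hidden units control the characteristic function at all scales, for arbitrary distributions. This yields the Wasserstein rate of~\cite{SAL} on manifolds with the vanilla loss and a discriminator of constant size (Theorem~\ref{thm:manifold}).
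\end{itemize}

The curvature of $\alpha$-loss normalizes each test by its own variance, and this drives our results. Normalized tests have a long history, including Nemirovski's multiscale estimator~\cite{Nemirovski}, Fisher GAN~\cite{Fisher}, and the Hellinger minimum-distance estimators of~\cite{ComptonLi}. We also use offset symmetrization~\cite{LRS}, the Fourier analysis of halfspaces in~\cite{Gerber}, and a randomized cell construction from discrepancy theory~\cite{BeckChen}.

\section{Main Results}
\subsection{Discriminator Types and the Training Loss}
Let $\cH$ consist of all functions $\R^d\to\R$ computed by a fixed fully connected ReLU architecture with an affine output. Weights and biases are unconstrained, as in the experiments of~\cite{KWSS}.

\begin{definition}
An architecture has \emph{type 0} if it has no hidden unit, and \emph{type 1} if it has exactly one. It has \emph{type 2} if it has a single hidden layer of width two, or at least two hidden layers that all have width one. Every other architecture has \emph{type 3}.
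\end{definition}

Put $a=\min\{\alpha,1\}$ and $A=\max\{\alpha,1\}$, and define
\begin{equation}
\da(P,Q)=\frac{2^\lambda}{a}\sup_{h\in\cH}\big(V_\alpha(h;P,Q)-V_\alpha(0;P,Q)\big)\ge0 .
\end{equation}
Let $\Pn$ be the empirical distribution of $n$ independent samples from $P_r$. Given a class $\cG$ of generated distributions, $\alpha$-GAN returns a minimizer $Q_*$ of the \emph{training loss} $\da(\Pn,Q)$ over $Q\in\cG$. The shift and scaling in $\da$ do not affect $Q_*$. Expectations under $Q$ are exact, which corresponds to an unlimited supply of synthetic samples.

Fix $\beta>0$ and $B\ge2$. Write $\beta=l+\beta'$ with $l$ an integer and $\beta'\in(0,1]$. The norm $\|\cdot\|_{C^\beta}$ is the maximum of the sup norms of the derivatives of order at most $l$ and the $\beta'$-H\"older constants of those of order $l$. Let $\cF$ be the set of distributions on $[0,1]^d$ whose densities satisfy $\|p\|_{C^\beta([0,1]^d)}\le B$. The minimax expected TV error over $\cF$ is of order $n^{-\beta/(2\beta+d)}$~\cite{YangBarron}.

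We write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $Pg=\int g\,dP$. Unless stated otherwise, the constants $c,C,n_0$ and those in $\lesssim$ depend only on $d,\beta,B$ and the architecture. In particular, they do not depend on $\alpha$ or $n$.

\subsection{Estimation Rates as a Function of $\alpha$}
We ask what a loss and a discriminator guarantee for any smooth generator class with negligible approximation error. Define
\begin{equation}\label{eq:risk}
\mathcal{E}_n(\alpha)=\sup\ \E\,\TV(P_r,Q_*).
\end{equation}
The supremum is over $P_r\in\cF$, finite classes $\cG\subset\cF$ with $\min_{Q\in\cG}H(P_r,Q)\le n^{-1/2}\log n$, and rules for breaking ties. Finiteness only ensures that a minimizer exists.

Let $\rho_i(x)=x^{2\beta/(2\beta+d+i)}$ and $\eps(x)=\min\{Ax^2,x\}$, with $\eps(x)=x$ when $\alpha=\infty$. Set
\begin{align}
r_0(\alpha,\tau)&=\rho_1(\max\{\tau,1/A\}), &
r_1(\alpha,\tau)&=\min\{\rho_3(\tau),\,r_0(\alpha,\tau)\},\nonumber\\
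r_2(\alpha,\tau)&=\rho_1(\tau), &
r_3(\alpha,\tau)&=\max\{\rho_0(\tau),\,\rho_1(\eps(\tau))\}.
\end{align}

\begin{theorem}\label{thm:main}
Let the discriminator have type $j$. For all $n\ge n_0$ and all $\alpha\in(0,\infty]$,
\begin{equation}
\frac{c}{\sqrt{\log n}}\;r_j(\alpha,n^{-1/2})\ \le\ \mathcal{E}_n(\alpha)\ \le\ C(\log n)^2\,r_j(\alpha,n^{-1/2}).
\end{equation}
For type 0 and fixed $\alpha<\infty$, the error $\mathcal{E}_n(\alpha)$ is bounded away from zero.
\end{theorem}

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{The error $\mathcal{E}_n(\alpha)$ up to logarithmic factors}
\label{tab:rates}
\begin{tabular}{|c|c|c|c|}
\hline
Type & Fixed $\alpha<\infty$ & $\alpha=\infty$ & Effect of increasing $\alpha$\\ \hline
0 & $1$ & $n^{-\beta/(2\beta+d+1)}$ & helps\\
1 & $n^{-\beta/(2\beta+d+3)}$ & $n^{-\beta/(2\beta+d+1)}$ & helps\\
2 & $n^{-\beta/(2\beta+d+1)}$ & $n^{-\beta/(2\beta+d+1)}$ & none\\
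3 & $n^{-\beta/(2\beta+d)}$ & $n^{-\beta/(2\beta+d+1)}$ & hurts\\ \hline
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:rates} lists the two extremes. Up to logarithms, $\mathcal{E}_n(\alpha)$ equals the minimax rate exactly when the discriminator has type 3 and
\[
\alpha\lesssim n^{\frac12-\frac{1}{2(2\beta+d)}} .
\]
All $\alpha\le1$ share one rate, and so do all $\alpha\ge\sqrt n$. These are worst-case statements, and a particular generator class may do better.
\end{remark}

\begin{proof}[Proof sketch]\let\qed\relax
The training loss behaves like $\sup_g\{(\Pn-Q)g-(\Pn+Q)g^2/A\}$, where $g$ is a bounded transform of the logit. The quadratic term has two opposing effects. It lowers the noise level to about $\eps(n^{-1/2})$, and it charges about $1/A$ for a saturated test. A logistic discriminator can form a sharp edge only by saturating, so the charge hides fine detail from it. One hidden unit forms a low ramp, two form a low step, and three form a thin tent. Only the tent has small variance relative to its height, so only type 3 profits from the lower noise level. For the lower bounds we construct smooth perturbations that each type cannot detect. Appendix~\ref{app:main} has the details.
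\end{proof}

\subsection{What the Training Loss Certifies}
The upper bound needs neither a finite generator class nor exact minimization. Let $\tau_n=\sqrt{\log n/n}$.

\begin{theorem}\label{thm:upper}
Let the discriminator have type $j$, let $P_r$ be any distribution on $\R^d$, and let $n\ge n_0$. With probability at least $1-1/n$, both of the following hold.
\begin{enumerate}
\item Every distribution $Q$ satisfies $\da(\Pn,Q)\lesssim\eps(\tau_n+H(P_r,Q))$.
\item Suppose $P_r\in\cF$, $\tau\in[\tau_n,1]$ and $K\ge1$. Every $Q\in\cF$ with $\da(\Pn,Q)\le K\eps(\tau)$ satisfies $\|p_r-q\|_{L^2}\le C_K\,r_j(\alpha,\tau)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For example, take $\alpha=1$, one hidden layer of width three, and $\tau=\tau_n$. If $p_r$ is bounded below, the Jensen--Shannon divergence is at most a constant times $\|p_r-q\|_{L^2}^2$, and hence is $O((\log n/n)^{2\beta/(2\beta+d)})$. This is the rate of~\cite{Puchkin}, obtained here with $3d+7$ discriminator parameters. The assumptions on the generator differ: we constrain its smoothness and leave its size free.

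Definition~\eqref{eq:risk} allows a small approximation error. The reversal between types 0 and 3 occurs without it.

\begin{theorem}\label{thm:exact}
Let $P_r$ be uniform on $[0,1]^d$, let $j\in\{0,3\}$, and put $\Delta_n=c\,r_j(\alpha,n^{-1/2})/\sqrt{\log n}$. If $j=3$, assume that
\begin{equation}\label{eq:cond}
\eps(n^{-1/2})\ge C\tau_n^{(2\beta+d+1)/(2\beta+d)}.
\end{equation}
For $n\ge n_0$, with probability at least $1/2$, some $Q\in\cF$ with $\TV(P_r,Q)\ge\Delta_n$ has strictly smaller training loss than $P_r$. On this event, every minimizer over the fixed class $\{P_r\}\cup\{Q\in\cF:\TV(P_r,Q)\ge\Delta_n\}$ has error at least $\Delta_n$.
\end{theorem}

When~\eqref{eq:cond} fails, $r_3$ is within a logarithmic factor of the minimax rate, which no estimator improves on. The proof is in Appendix~\ref{app:exact}. We do not prove the analogous strengthening for types 1 and 2.

\subsection{Guarantees for Singular Distributions}
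For a finite signed measure $\mu$, let $\widehat\mu(\xi)=\int e^{-i\xi\cdot x}d\mu(x)$ and
\begin{equation}
S_\mu(k)=\sup_{|\theta|=1}\ \frac1k\int_{-k}^k|\widehat\mu(s\theta)|^2\,ds .
\end{equation}
Note that $\sqrt{S_\mu(k)}$ is a seminorm in $\mu$. For $m\ge3$ and $\beta\ge1$, let $\mathcal{M}$ be the set of generators $G:\T^m\to\R^d$ with $\|G\|_{C^{\beta+1}}\le B$ and $|G(z)-G(z')|\ge\dist(z,z')/B$. Write $P_G$ for the law of $G(Z)$, where $Z$ is uniform on the torus $\T^m$. Up to constants, this is the manifold model of~\cite{SAL}.

\begin{theorem}\label{thm:manifold}
Let the discriminator have type 3.
\begin{enumerate}
\item For all $\alpha$, all distributions $P,Q$ on $\R^d$ and all $k>0$, we have $S_{P-Q}(k)\le200\,\da(P,Q)$.
\item Fix $\alpha<\infty$ and $K\ge1$, and let $P_r=P_{G_r}$ with $G_r\in\mathcal{M}$. For $n\ge n_0$, with probability at least $1-1/n$, every $G\in\mathcal{M}$ with $\da(\Pn,P_G)\le\da(\Pn,P_r)+K\tau_n^2$ satisfies
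\begin{equation}\label{eq:w1}
W_1(P_r,P_G)\le C\Big(\frac{\log n}{n}\Big)^{\frac{\beta+1}{2\beta+m}},
\end{equation}
where $C$ may also depend on $\alpha$, $K$ and $m$.
\end{enumerate}
\end{theorem}

The exponent in~\eqref{eq:w1} is minimax optimal~\cite{TangYang,SAL}. The discriminator does not depend on $n$, $\beta$, $m$ or the manifold.

\begin{proof}[Proof sketch]\let\qed\relax
Optimizing the height of a tent bounds its squared discrepancy by its mass times $\da$. We integrate over translations and apply Plancherel's theorem to get part 1. This controls every smooth function supported near the manifold. For part 2 we use such functions to bound the tangential and normal displacements separately. See Appendix~\ref{app:manifold}.
\end{proof}

\section{Relation to Experimental Results}
The experiments in~\cite{KWSS} use a type 0 discriminator on seven-bit even integers, some of which are corrupted to be odd. These data are discrete, but one step of our analysis needs no density. For $\alpha>1$ and every halfspace $S$, Appendix~\ref{app:upper} shows that
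\begin{equation}\label{eq:half}
|P(S)-Q(S)|\le2^{1/\alpha}-1+\da(P,Q).
\end{equation}
An output is rounded to an odd integer when one of its coordinates is at least $1/2$, which is a halfspace event. So at $\alpha=20$, a generator with zero training loss reproduces the fraction of odd samples to within $0.036$.

For $\alpha\le1$, we have $((2\sigma(h))^\lambda-1)/\lambda\le\log(2\sigma(h))\le h/2$. Matching the means therefore gives zero loss. With $30\%$ corruption, the generator can hold the parity coordinate at $0.3$ and never output an odd integer.

This agrees with the trend reported in~\cite{KWSS}: large $\alpha$ fits the distribution better and also reproduces more of the noise. The agreement is qualitative, since we study minimizers and do not analyze the optimizer used there.

\section{Conclusion}
The losses of $\alpha$-GAN are equivalent for an unrestricted discriminator, but their worst-case estimation rates differ polynomially for a fixed one, and the architecture decides which is better. Large $\alpha$ compensates for a discriminator that cannot form a low step. Once the discriminator can form a tent, a finite $\alpha$ is minimax optimal up to logarithms and $\alpha=\infty$ is not. The exact logarithmic factors, the effect of norm constraints on the weights, and the behavior of gradient-based training remain open.

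\appendices
\section{Two Lemmas on $\alpha$-Loss}
Let $\Phi(y)=((1+y)^\lambda-1)/\lambda$, read as $\log(1+y)$ when $\lambda=0$. Define
\[
u(s)=\frac{\tanh(as)}{a},\qquad v(s)=\max\{-4,\min\{u(s),4\}\},\qquad \phi(s)=\frac{\Phi(a\,u(s))}{a}.
\]
Since $2\sigma(2as)=1+\tanh(as)$ and $\cH$ is closed under scalar multiplication,
\begin{equation}\label{eq:dphi}
\da(P,Q)=\sup_{h\in\cH}\{P\phi(h)+Q\phi(-h)\}.
\end{equation}
The functions $u$ and $v$ are odd, nondecreasing, and concave on $[0,\infty)$. For $s\ge0$ we have $\tanh s\le v(s)\le u(s)\le s$. The function $s-u(s)$ is nondecreasing, and $|s-u(s)|\le|s|^3/3$.

\begin{lemma}\label{lem:loss}
We have $\phi(s)\le v(s)-v(s)^2/(48A)$ for all $s$, and $\phi(s)\ge u(s)-2u(s)^2/A$ for $|s|\le1/2$.
\end{lemma}
\begin{proof}
For $\alpha=\infty$ we have $\phi=u=v$. Otherwise $\Phi(0)=0$, $\Phi'(0)=1$, $\Phi''(y)=-\alpha^{-1}(1+y)^{-1-1/\alpha}$ and $\alpha/a=A$. For $|y|\le a/2$ we have $(1+y)^{1+1/\alpha}\ge1/4$, using Bernoulli's inequality if $\alpha<1$. Taylor's theorem gives the lower bound.

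For $-1<y\le a$ we have $(1+y)^{1+1/\alpha}\le6$, so $\phi\le u-u^2/(12A)$ whenever $u\le1$. This settles $\alpha\ge1$. For $\alpha<1$ it settles $-4\le u\le1$, and monotonicity of $\Phi$ settles $u<-4$. As a function of $u$, the gap $u-\phi$ is convex and vanishes at $0$. It is therefore at least $u/12\ge u^2/48$ for $1\le u\le4$. Finally, $u>4$ forces $\alpha<1/4$, and then $\phi\le1/(1-\alpha)\le4-16/48$.
\end{proof}

Let $\cV=\{v\circ h:h\in\cH\}$. By~\eqref{eq:dphi} and Lemma~\ref{lem:loss},
\begin{equation}\label{eq:dupper}
\da(P,Q)\le\sup_{g\in\cV}\Big\{(P-Q)g-\frac{(P+Q)g^2}{48A}\Big\}.
\end{equation}
If $h\in\cH$ satisfies $|h|\le1/2$ on the supports of $P$ and $Q$, and $w=u\circ h$, then testing with $\pm h$ gives
\begin{equation}\label{eq:dlower}
\da(P,Q)\ge|(P-Q)w|-2(P+Q)w^2/A .
\end{equation}

\begin{lemma}\label{lem:noise}
Let $c_0=1/192$. With probability at least $1-1/n$, every $Q$ satisfies
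\[
\da(\Pn,Q)\le C\eps(\tau_n)+\sup_{g\in\cV}\Big\{(P_r-Q)g+\frac{c_0}{A}\big(P_rg^2-4Qg^2\big)\Big\}.
\]
\end{lemma}
\begin{proof}
A fixed ReLU architecture has finite pseudo-dimension~\cite{BHLM}, and composition with a nondecreasing function does not increase it. By~\cite[Theorem~12.2]{AB}, the restriction of $\cV$ to any $2n$ points therefore has a $(1/n)$-net in sup norm of size at most $n^{C}$.

Let $\gamma=c_0\max\{1/A,\tau_n\}$ and $Z=n\sup_{g\in\cV}\{(\Pn-P_r)g-\gamma(\Pn+P_r)g^2\}$. Take an independent copy $(X_i')$ of the sample and independent uniform signs $\xi_i$. Write $g_i=g(X_i)$ and $g_i'=g(X_i')$. Jensen's inequality and exchangeability give
\[
\E e^{\gamma Z}\le\E\sup_{g\in\cV}\exp\Big(\gamma\sum_i\xi_i(g_i-g_i')-\gamma^2\sum_i(g_i^2+g_i'^2)\Big).
\]
Passing to the net changes the exponent by $O(1)$. For each net element, the expectation over the signs is at most one, because $\cosh t\le e^{t^2/2}$ and $(g_i-g_i')^2\le2(g_i^2+g_i'^2)$. By Markov's inequality, $Z/n\lesssim\tau_n^2/\gamma\lesssim\eps(\tau_n)$ with probability at least $1-1/n$.

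If $\tau_n>1/A$, then $\gamma(\Pn+P_r)g^2\le32c_0\tau_n\lesssim\eps(\tau_n)$. So in both cases
\[
(\Pn-P_r)g\le C\eps(\tau_n)+c_0(\Pn+P_r)g^2/A\qquad\text{for all }g\in\cV .
\]
Substitute this into~\eqref{eq:dupper}.
\end{proof}

We will often use that, for any constant $c>0$ and all $y\ge0$,
\begin{equation}\label{eq:quad}
\sup_{0\le x\le4}\,(yx-cx^2/A)\lesssim\eps(y).
\end{equation}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\subsection{The Noise Level}
Work on the event of Lemma~\ref{lem:noise}. Write $H=H(P_r,Q)$ and $x^2=Qg^2$. Since $|g|\le4$, we have $P_rg^2\le2x^2+32H^2$. By Cauchy--Schwarz,
\[
|(P_r-Q)g|\le H\sqrt{2(P_r+Q)g^2}\le3Hx+8H^2 .
\]
The supremum in Lemma~\ref{lem:noise} is thus at most $9H^2+\sup_{0\le x\le4}(3Hx-2c_0x^2/A)\lesssim\eps(H)$. This proves part 1.

\subsection{What Each Type Detects}
Let $y$ be an affine function of the input. A type 2 network computes the step $y_+-(y-1)_+=1-(1-y_+)_+$. A type 3 network computes the tent $\Lambda(y)=(1-|y|)_+$ by one of the identities
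\[
\Lambda(y)=(y+1)_+-2y_++(y-1)_+=\big(1-y_+-(-y)_+\big)_+=(2-z)_+-2(1-z)_+,\qquad z=(y+1)_+ .
\]
These cover, in order, a single hidden layer, a deeper network whose first layer has width at least two, and a network in which a later layer has width at least two. Any remaining layers pass a nonnegative signal unchanged.

\begin{lemma}\label{lem:see}
Let $P$ be any distribution on $[0,1]^d$ and let $Q\in\cF$. Put $\mu=P-Q$ and $\eta=\da(P,Q)$. For all $k\ge1$,
\[
S_\mu(k)\lesssim
\begin{cases}
k\,(1/A+\eta)^2&\text{for types 0 and 1},\\
k^3(\eta/A+\eta^2)&\text{for type 1},\\
k\,(\eta/A+\eta^2)&\text{for type 2},\\
\eta/A+k\eta^2&\text{for type 3}.
\end{cases}
\]
\end{lemma}
\begin{proof}
Fix a unit vector $\theta$ and let $R=\sqrt d$. The function $F(b)=\mu\{\theta\cdot x>b\}$ vanishes outside $[-R,R]$, and $|\widehat\mu(s\theta)|=|s\widehat F(s)|$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
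\frac1k\int_{-k}^k|\widehat\mu(s\theta)|^2ds\lesssim k\|F\|_\infty^2 .
\end{equation}

\emph{Types 0 and 1.} For $\alpha\le1$, use $\|F\|_\infty\le1=1/A$. For $\alpha>1$, the function $\phi$ is bounded. Take $h=M(\theta\cdot x-b)-\sqrt M$ or $h=M(\theta\cdot x-b)_+-\sqrt M$, together with $-h$, and let $M\to\infty$ in~\eqref{eq:dphi}. This gives $\eta\ge(2^\lambda(1+|F(b)|)-2)/\lambda$, which implies~\eqref{eq:half} for arbitrary $P$ and $Q$. Since $2^{1/\alpha}-1\le1/\alpha$, the first bound follows from~\eqref{eq:planch}.

For the other bounds, let $h\in\cH$ satisfy $0\le h\le t\le1/4$ on the cube, and put $w=u\circ h$. Then $(P+Q)w^2\le t(2Qw+|\mu w|)$, so~\eqref{eq:dlower} gives
\begin{equation}\label{eq:test}
|\mu w|\le2\eta+8t\,Qw/A .
\end{equation}
Note also that $\inf_{0<t\le1/4}(\eta/t+tz)^2\lesssim\eta z+\eta^2$ for $z\ge0$.

\emph{Type 2.} Let steps of height $t$ converge to $t\mathbf{1}\{\theta\cdot x>b\}$. Then~\eqref{eq:test} gives $\|F\|_\infty\lesssim\eta/t+t/A$. Optimize $t$ and use~\eqref{eq:planch}.

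\emph{Type 1.} Put $F_1(b)=\int_b^RF$ for $|b|\le R$, and $F_1=0$ elsewhere. Take $h=t'(\theta\cdot x-b)_+$ with $t'=t/(2R)$ and $|b|\le R$. Integration by parts gives
\[
\frac{\mu w}{t'}=\int_b^Ru'(t'(z-b))F(z)\,dz=F_1(b)+\int_b^RF_1(z)\,d\big[u'(t'(z-b))\big].
\]
The variation of $u'$ on $[0,t]$ is $\tanh^2(at)\le1/16$. Taking the supremum over $b$ and using~\eqref{eq:test}, we get $\|F_1\|_\infty\lesssim\eta/t+t/A$. Another integration by parts gives $|\widehat\mu(s\theta)|\le|s|\|F_1\|_\infty+s^2|\widehat{F_1}(s)|$. So the left side of~\eqref{eq:planch} is $O(k^3\|F_1\|_\infty^2)$. Optimize $t$.

\emph{Type 3.} Take $h=t\Lambda(k(\theta\cdot x-b))$. As $q\le B$, we have $Qw\lesssim t/k$. Let $\Lambda_t=u(t\Lambda)/t$. By~\eqref{eq:test}, the function $b\mapsto\int\Lambda_t(k(\theta\cdot x-b))\,d\mu(x)$ is $O(\eta/t+t/(Ak))$, and it vanishes for $|b|>R+1$. Its Fourier transform has modulus $k^{-1}|\widehat{\Lambda_t}(s/k)\widehat\mu(s\theta)|$. Since $\Lambda_t$ is even and $\Lambda/2\le\Lambda_t\le\Lambda$, we have $\widehat{\Lambda_t}\ge\frac12\cos1$ on $[-1,1]$. By Plancherel's theorem, the left side of~\eqref{eq:planch} is $O(k(\eta/t+t/(Ak))^2)$. Optimize $t$.
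\end{proof}

\subsection{From Fourier Bounds to Densities}
\begin{lemma}\label{lem:interp}
For $P,Q\in\cF$ and $k\ge1$, we have $\|p-q\|_{L^2}\lesssim k^{-\beta}+\sqrt{k^dS_{P-Q}(k)}$.
\end{lemma}
\begin{proof}
Let $f=p-q$ and $\mu=P-Q$. Stein's extension operator $E$ for the cube is bounded on all the Sobolev spaces $W^{l,p}$, $1\le p\le\infty$~\cite[Ch.~VI]{Stein}. It is thus bounded on $L^2$ and, by interpolation, on $C^\beta$. Let $f_k$ be the convolution of $Ef$ with $k^d\omega(k\,\cdot)$, where $\widehat\omega$ is smooth, equal to one near $0$, and supported in the unit ball. Then $|f-f_k|\lesssim k^{-\beta}$ on the cube, so
\[
\|f\|_{L^2}^2=\int_{[0,1]^d}f(f-f_k)+\mu f_k\lesssim\|f\|_{L^2}\Big(k^{-\beta}+\Big(\int_{|\xi|\le k}|\widehat\mu|^2\Big)^{1/2}\Big).
\]
In polar coordinates, $\int_{|\xi|\le k}|\widehat\mu|^2\lesssim k^dS_\mu(k)$.
\end{proof}

To prove part 2, apply Lemma~\ref{lem:see} to the pairs $(\Pn,Q)$ and $(\Pn,P_r)$, allowing constants to depend on $K$. By hypothesis and part 1, both have $\eta\lesssim\eps(\tau)$. Hence $\eta/A\lesssim\tau^2$ and $\eta\lesssim\tau$. The seminorm property transfers the resulting bounds to $S_{P_r-Q}$. Now use Lemma~\ref{lem:interp} and the fact that, for $0<x\le1$,
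\[
k^{-\beta}+k^{(d+i)/2}x=2\rho_i(x)\qquad\text{at }k=x^{-2/(2\beta+d+i)} .
\]
This gives $r_0$, $r_1$ and $r_2$. For type 3, take the smaller of the values of $k$ given by $(i,x)=(0,\tau)$ and $(i,x)=(1,\eps(\tau))$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Upper Bound}
Let $\tau=2n^{-1/2}\log n$. On the event of Theorem~\ref{thm:upper}, some member of $\cG$ has training loss $O(\eps(\tau))$, and therefore so does $Q_*$. Thus
\[
\TV(P_r,Q_*)\lesssim r_j(\alpha,\tau)\lesssim(\log n)^2\,r_j(\alpha,n^{-1/2}).
\]
The complementary event contributes at most $1/n$, which is smaller.

\subsection{Hidden Perturbations}
Let $N$ be the number of hidden units, and let $\mathcal{S}$ be the family of intersections of at most $N+1$ open or closed halfspaces. For a signed measure $\nu$ on the cube with total mass zero, put $\disc(\nu)=\sup_{S\in\mathcal{S}}|\nu(S)|$. Splitting by activation patterns writes each set $\{h>t\}$ as a disjoint union of at most $2^N$ members of $\mathcal{S}$. For continuous nondecreasing $\psi$, integration over level sets then gives
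\begin{equation}\label{eq:layer}
|\nu(\psi\circ h)|\le2^{N+1}\disc(\nu)\sup_{\operatorname{supp}\nu}|\psi\circ h| .
\end{equation}
Let $I=[1/3,2/3]^d$, $I'=[1/4,3/4]^d$ and $\kappa_k=k^{-\beta-(d+1)/2}\sqrt{\log k}$.

\begin{lemma}\label{lem:hide}
For each integer $k\ge2$ there is a function $f$, supported in $I$ and orthogonal to all affine functions, such that $\|f\|_{C^\beta}\le1/4$, $\|f\|_{L^1}\gtrsim k^{-\beta}$, and
\[
\disc(f\,dx)\lesssim\kappa_k,\qquad \sup_{|\theta|=1,\;b\in\R}\Big|\int(\theta\cdot x-b)_+f(x)\,dx\Big|\lesssim\frac{\kappa_k}{k}.
\]
\end{lemma}
\begin{proof}
Fix a nonzero smooth function $\zeta$, compactly supported in $(0,1)^d$ and orthogonal to affine functions. Divide $I$ into $k^d$ equal cells with lower corners $x_i$. Set $f(x)=ck^{-\beta}\sum_i\xi_i\zeta(3k(x-x_i))$ with independent uniform signs $\xi_i$. For small $c$, the two norm bounds hold for every choice of signs.

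A hyperplane meets $O(k^{d-1})$ cells. For $S\in\mathcal{S}$, only cells that meet a bounding hyperplane contribute to $\int_Sf$, each by $O(k^{-\beta-d})$. For a ramp, only cells that meet its kink contribute, each by $O(k^{-\beta-d-1})$. By Hoeffding's inequality, the stated bound fails for a given set or ramp with probability at most $k^{-C'}$. Here $C'$ can be made as large as we wish by increasing the implied constant.

It suffices to consider offsets $|b|\le\sqrt d$. Rounding all normals and offsets to accuracy $k^{-d-1}$ changes each integral by $O(k^{-\beta-d-1})=O(\kappa_k/k)$ and leaves $k^{O(1)}$ tests. A union bound completes the proof.
\end{proof}

The next lemma separates three hidden units from two.

\begin{lemma}\label{lem:kinks}
For types 0, 1 and 2, every $g\in\cV$ satisfies $\sup_{I'}|g|\lesssim\|g\|_{L^2([0,1]^d)}$.
\end{lemma}
\begin{proof}
Let $g=v\circ h$. On any line, $h$ is piecewise affine with at most two breakpoints. This is clear for a single layer of width at most two. A network of width one computes an affine function clipped to an interval, by induction on the depth.

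Fix $x_0\in I'$ and put $M=|h(x_0)|$. Consider $h(x_0+t\theta)$ for a unit vector $\theta$ and $|t|\le1/4$. We claim that some affine piece of length at least $1/8$ contains a point where $|h|\ge M$. If a piece containing $0$ is that long, we are done. Otherwise its endpoints are the two breakpoints, and they lie in $(-1/8,1/8)$. At one of them $|h|\ge M$, and the adjacent outer piece has length at least $1/8$.

On at least a quarter of this piece, $|h|\ge M/2$. As $\theta$ is arbitrary, polar coordinates show that $|h|\ge M/2$ on a subset of the cube of volume at least $c$. There $|g|\ge v(M/2)\ge v(M)/2=|g(x_0)|/2$.
\end{proof}

\begin{lemma}\label{lem:vis}
Let $f$ be as in Lemma~\ref{lem:hide}, let $g\in\cV$, and put $x=\|g\|_{L^2([0,1]^d)}$. Then
\[
\Big|\int fg\Big|\lesssim
\begin{cases}
\kappa_k&\text{for every type},\\
\kappa_kx&\text{for types 0, 1 and 2},\\
\kappa_kx/k+\kappa_kx^2&\text{for type 1},\\
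\kappa_kx^2&\text{for type 0}.
\end{cases}
\]
\end{lemma}
\begin{proof}
The first two bounds follow from~\eqref{eq:layer} and Lemma~\ref{lem:kinks}. For the others, let $g=v\circ h$ and $M=\sup_{I'}|h|$, so that $x\gtrsim\min\{1,M\}$. If $M\ge1$, the first bound suffices.

If $M<1$, apply~\eqref{eq:layer} with $\psi(s)=s-u(s)$ to get $|\int f(h-g)|\lesssim\kappa_kM^3\lesssim\kappa_kx^2$. It remains to bound $\int fh$, which vanishes for type 0. For type 1, write $h(z)=c_1+c_2(\theta\cdot z-b)_+$ with $|\theta|=1$. If the ramp vanishes on $I$, then $\int fh=0$. Otherwise, move a distance $1/12$ in direction $\theta$ from a point of $I$ where the ramp is positive. This shows that $|c_2|\le24M$. Hence $|\int fh|\lesssim M\kappa_k/k\lesssim x\kappa_k/k$.
\end{proof}

\subsection{Lower Bound}
Let $P_r$ be uniform, $h_0(x)=x_1-1/2$ and $s=n^{-1/2}\log n$. Take $\cG=\{Q_1,Q_2\}$ with densities $q_1=1+sh_0$ and $q_2=1+f$, where $f$ comes from Lemma~\ref{lem:hide}. Both lie in $\cF$ and $H(P_r,Q_1)\le s$, so $\cG$ is admissible in~\eqref{eq:risk}. We show that $\alpha$-GAN selects $Q_2$.

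Every architecture computes $th_0$ on the cube. For $0<t\le1$, the function $w=u(th_0)$ satisfies $|w|\le t/2$ and $\int h_0w\ge t/24$. By Chebyshev's inequality, $|(\Pn-P_r)w|\le st/48$ with probability $1-O(\log^{-2}n)$. With $t=\min\{As/96,1\}$, inequality~\eqref{eq:dlower} then gives
\begin{equation}\label{eq:Q1}
\da(\Pn,Q_1)\ge\frac{st}{48}-\frac{t^2}{A}\gtrsim\eps(s)\ge\sqrt{\log n}\;\eps(\tau_n).
\end{equation}
Since $q_2\ge1/2$, Lemma~\ref{lem:noise} gives, with probability at least $1-1/n$,
\[
\da(\Pn,Q_2)\le C\eps(\tau_n)+\sup_{g\in\cV}\Big\{\Big|\int fg\Big|-\frac{c_0}{A}\|g\|_{L^2}^2\Big\}.
\]
By Lemma~\ref{lem:vis} and~\eqref{eq:quad}, the right side is $O(\eps(\tau_n))$ in each of the following cases, where $c$ is a small constant:
\begin{enumerate}
\item[(a)] any type, and $\kappa_k\le\eps(n^{-1/2})$;
\item[(b)] type 0, 1 or 2, and $\kappa_k\le n^{-1/2}$;
\item[(c)] type 1, $\kappa_k\le c/A$ and $\kappa_k/k\le n^{-1/2}$;
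\item[(d)] type 0, and $\kappa_k\le c/A$.
\end{enumerate}
In each case~\eqref{eq:Q1} shows that, for $n\ge n_0$, the unique minimizer is $Q_2$ with probability at least $1/2$. Therefore $\mathcal{E}_n(\alpha)\gtrsim k^{-\beta}$.

Use (a) for type 3 and (b) for type 2. For types 0 and 1, use (b) if $A>\sqrt n$, and otherwise use (d) and (c), respectively. Choose the least admissible $k\ge2$. Then $\log k\lesssim\log n$, and either $k=2$ or $k-1$ is inadmissible. It follows that $k^{-\beta}\sqrt{\log n}$ is at least a constant times
\[
\rho_1(\eps(n^{-1/2})),\qquad\rho_1(n^{-1/2}),\qquad\min\{\rho_1(1/A),\rho_3(n^{-1/2})\},\qquad\rho_1(1/A)
\]
in cases (a)--(d), respectively. For fixed $\alpha<\infty$, the integer $k$ in (d) does not depend on $n$, which proves the last sentence of the theorem.

Only the term $\rho_0(n^{-1/2})$ in $r_3$ remains. Let $\cG$ be a finite $s$-net of $\cF$ in Hellinger distance. It is admissible for every $P_r\in\cF$, so the minimax lower bound gives $\mathcal{E}_n(\alpha)\gtrsim n^{-\beta/(2\beta+d)}$. \hfill$\square$

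\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Write $\eps_0=\eps(n^{-1/2})$. The function $w=u(th_0)$ above is bounded by $t/2$ and has variance at least $t^2/48$ under $P_r$. By the Berry--Esseen theorem, $|(\Pn-P_r)w|\ge ct/\sqrt n$ with probability at least $0.9$. Taking $t=\min\{cA/(2\sqrt n),1\}$ in~\eqref{eq:dlower} gives, on this event,
\begin{equation}\label{eq:floor}
\da(\Pn,P_r)\ge c_1\eps_0 .
\end{equation}
In each case below we construct a competitor with smaller loss, on a second event of probability at least $0.9$.

\emph{Any type, under~\eqref{eq:cond}.} Divide the cube into $J^d$ equal cells $D_i$, where $J=\lfloor c\tau_n^{-2/(2\beta+d)}\rfloor$. Let $b_i$ be a fixed smooth probability density, rescaled to have support in the interior of $D_i$. Define $\widetilde P$ by the density
\[
\tilde p=1+\sum_i(\Pn-P_r)(D_i)\,b_i .
\]
By Bernstein's inequality, $\max_i|(\Pn-P_r)(D_i)|\lesssim\tau_nJ^{-d/2}$ with probability at least $1-1/n$. Then $\|\tilde p-1\|_{C^\beta}\le C\tau_nJ^{\beta+d/2}\le1/4$ for small $c$.

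For $S\in\mathcal{S}$,
\[
(\Pn-\widetilde P)(S)=(\Pn-P_r)\Big(\mathbf{1}_S-\sum_i\mathbf{1}_{D_i}\int_Sb_i\Big).
\]
The function on the right is bounded by one. It vanishes outside the cells that meet a bounding hyperplane of $S$, and these have total volume $O(1/J)$. Within the cube, every $S$ lies between two members of a fixed subfamily of $\mathcal{S}$ of size $n^{O(1)}$ whose volumes differ by at most $n^{-2}$. Bernstein's inequality and a union bound over this subfamily give, with probability at least $1-2/n$,
\[
\disc(\Pn-\widetilde P)\lesssim\tau_nJ^{-1/2}+\tau_n^2\lesssim\tau_n^{(2\beta+d+1)/(2\beta+d)} .
\]

Let $q=\tilde p+f$ or $q=\tilde p-f$, whichever is farther from $1$ in $L^1$. Then $Q\in\cF$ and $\|q-1\|_{L^1}\ge\|f\|_{L^1}\gtrsim k^{-\beta}$. By~\eqref{eq:dupper} and~\eqref{eq:layer}, $\da(\Pn,Q)\lesssim\disc(\Pn-\widetilde P)+\kappa_k$. Take the least $k\ge2$ with $\kappa_k\le c\eps_0$. If $c$ is small and the constant in~\eqref{eq:cond} is large, the loss of $Q$ is below $c_1\eps_0$. Also $\TV(P_r,Q)\gtrsim\rho_1(\eps_0)/\sqrt{\log n}$.

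This proves the claim for type 3. It also proves it for type 0 when $A\ge c_2\sqrt n$, for any constant $c_2>0$, since then $\eps_0\asymp n^{-1/2}$ and~\eqref{eq:cond} holds for large $n$.

\emph{Type 0 with $A<c_2\sqrt n$.} Let $\bar X$ be the sample mean, and put
\[
q(x)=1+12\sum_{i=1}^d\big(\bar X_i-\tfrac12\big)\big(x_i-\tfrac12\big)+f(x).
\]
Then $Q$ and $\Pn$ have the same mean. Halfspaces form a VC class, so $\E\disc(\Pn-P_r)\lesssim n^{-1/2}$~\cite[Theorem~8.3.23]{Vershynin}. With probability at least $0.9$ we thus have $Q\in\cF$, $q\ge1/2$ and $\disc(\Pn-Q)\lesssim n^{-1/2}+\kappa_k$.

For affine $h$, the supremum of $|h|$ over the cube is comparable to that over $I'$. The type 0 argument of Lemma~\ref{lem:vis} therefore applies to $\Pn-Q$ and gives
\[
|(\Pn-Q)g|\lesssim(n^{-1/2}+\kappa_k)\,Qg^2\qquad\text{for all }g\in\cV .
\]
Take $c_2$ small and the least $k\ge2$ with $\kappa_k\le c_2/A$. Then~\eqref{eq:dupper} gives $\da(\Pn,Q)=0$, which is below~\eqref{eq:floor}, while $\TV(P_r,Q)\ge ck^{-\beta}-Cn^{-1/2}\gtrsim\rho_1(1/A)/\sqrt{\log n}$. \hfill$\square$

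\section{Proof of Theorem~\ref{thm:manifold}}\label{app:manifold}
\subsection{The Fourier Bound}
Lemma~\ref{lem:loss} gives $\phi(s)\ge s-3s^2$ for $|s|\le1/2$. Fix $\theta$ and $k$, and put $h_b(x)=\Lambda(k(\theta\cdot x-b))$, $F(b)=(P-Q)h_b$ and $M(b)=(P+Q)h_b$. Then $|F|\le M$ and $h_b^2\le h_b$. When $M(b)>0$, use the logit $h_bF(b)/(6M(b))$ in~\eqref{eq:dphi}. This gives $F(b)^2\le12M(b)\,\da(P,Q)$, which also holds when $M(b)=0$. Since $\int M=2/k$, Plancherel's theorem yields
\[
\frac{1}{2\pi k^2}\int\widehat\Lambda(s/k)^2\,\big|\widehat P(s\theta)-\widehat Q(s\theta)\big|^2ds=\int F^2\le\frac{24}{k}\,\da(P,Q).
\]
We have $\widehat\Lambda\ge0.9$ on $[-1,1]$ and $48\pi/0.81<200$. This proves part 1.

\subsection{Interpolation on a Manifold}
By part 1, Theorem~\ref{thm:upper}(1) and the seminorm property, every $G$ in part 2 satisfies $\sup_kS_{P_r-P_G}(k)\le C\tau_n^2$. The following lemma therefore completes the proof. It plays the role of the interpolation inequality between H\"older metrics in~\cite{SAL}.

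\begin{lemma}
Let $G,G'\in\mathcal{M}$, $P=P_G$, $Q=P_{G'}$ and $\mu=P-Q$. If $\delta>0$ and $S_\mu(k)\le\delta^2$ for all $k\ge1$, then $W_1(P,Q)\lesssim\delta^{2(\beta+1)/(2\beta+m)}$.
\end{lemma}
\begin{proof}
We may assume that $\delta$ is below a small constant. Let $M$ and $M'$ be the images of $G$ and $G'$. Choose a dyadic number $\varrho\asymp\delta^{2/(2\beta+m)}$, so that $\delta\varrho^{1-m/2}\asymp\varrho^{\beta+1}$.

\emph{Step 1: test functions.} Let $0<r\le1$. Suppose that $\psi$ is smooth, is supported within distance $O(r)$ of $M$, and satisfies $|\partial^\gamma\psi|\lesssim r^{-|\gamma|}$ for $|\gamma|\le d$. Its support has volume $O(r^{d-m})$. We use $\int_{|\xi|\le k}|\widehat\mu|^2\lesssim k^d\delta^2$ on dyadic shells to get
\begin{equation}\label{eq:tube}
|\mu\psi|^2\lesssim\int\frac{|\widehat\mu(\xi)|^2}{(1+r|\xi|)^{2d}}\,d\xi\int|\widehat\psi(\xi)|^2(1+r|\xi|)^{2d}\,d\xi\lesssim\delta^2r^{-d}\cdot r^{d-m}=\delta^2r^{-m}.
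\end{equation}
Let $c_3$ be a small constant. Mollifying an indicator gives such a function $\chi_r$ with values in $[0,1]$, equal to one within distance $c_3r$ of $M$ and to zero beyond $2c_3r$. Hence
\begin{equation}\label{eq:out}
Q(1-\chi_r)=\mu\chi_r\lesssim\delta r^{-m/2}.
\end{equation}
A ball of radius $r$ centered on $M'$ has $Q$-mass at least $cr^m$. So, for any small constant $\eta$, inequality~\eqref{eq:out} forces $M'$ to lie within distance $\eta$ of $M$ once $\delta$ is small enough. Summing~\eqref{eq:out} over dyadic $r\ge\varrho$ and using $m\ge3$ also gives
\begin{equation}\label{eq:far}
\int(1-\chi_\varrho)\dist(\cdot,M)\,dQ\lesssim\delta\varrho^{1-m/2}\lesssim\varrho^{\beta+1}.
\end{equation}

\emph{Step 2: common coordinates.} Mollify $G$ at a constant scale to obtain $G_0$ with $\|G_0-G\|_{C^1}\le\eta$. As $\beta\ge1$, the second derivatives and bi-Lipschitz constants of $G_0$ are bounded independently of $\eta$. By Taylor's theorem, its image $M_0$ satisfies $|\nu\cdot(y'-y)|\le C|y'-y|^2$ for $y,y'\in M_0$ and unit normals $\nu$ at $y$. Thus $M_0$ has reach bounded below independently of $\eta$~\cite[Theorem~4.18]{Federer}.

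Let $\pi$ be the nearest-point projection onto $M_0$ followed by $G_0^{-1}$. It is smooth on a tube of constant radius, with each derivative bounded by a constant depending on $\eta$. For small $c_3$ and $\eta$, this tube contains $M'$ and the supports of all $\chi_r$.

Let $x=G'(z)$, and let $\nu$ be a unit normal to $M_0$ at the projection of $x$. Every $x'\in M'$ satisfies $|\nu\cdot(x'-x)|\le C(|x'-x|^2+\eta)$, with $C$ independent of $\eta$. Taking $x'=G'(z+\sqrt\eta\,e)$ for a unit vector $e$ gives $|\nu\cdot DG'(z)e|\le C\sqrt\eta$. So, for small $\eta$, the derivative of $\pi\circ G'$ has a bounded inverse.

The map $\pi\circ G'$ is also injective. Two distinct points of $M'$ with the same projection would span a chord of length $O(\eta)$ that is normal to $M_0$ and almost tangent to $M'$, contrary to the last bound. Hence $\pi\circ G'$ is a diffeomorphism of $\T^m$, and likewise $\pi\circ G$. We now fix $\eta$.

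Put $\Gamma=G\circ(\pi\circ G)^{-1}$ and $\Gamma'=G'\circ(\pi\circ G')^{-1}$. These maps have bounded $C^{\beta+1}$ norms, and $\pi\circ\Gamma=\pi\circ\Gamma'$ is the identity. The measures $P$ and $Q$ are the images under $\Gamma$ and $\Gamma'$ of densities $p,q\asymp1$ on $\T^m$ with bounded $C^\beta$ norms. Therefore
\begin{equation}\label{eq:split}
W_1(P,Q)\lesssim W_1(p,q)+\|\Gamma'-\Gamma\|_{L^1}.
\end{equation}
Since $\Gamma\circ\pi$ fixes $M$ and has bounded derivative, $|x-\Gamma(\pi x)|\lesssim\dist(x,M)$ on $M'$ and on the supports of the $\chi_r$.

\emph{Step 3: tangential displacement.} Let $T_r$ denote convolution on $\T^m$, at scale $r$, with an even, smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,\lceil\beta\rceil+1$ vanish. Let $\varphi$ be $1$-Lipschitz with $\varphi(0)=0$. Write $T_\varrho\varphi=\sum_r\varphi_r$ over dyadic $r\in[\varrho,1]$, where $\varphi_1=T_1\varphi$ and otherwise $\varphi_r=(T_r-T_{2r})\varphi$. Then $|\partial^\gamma\varphi_r|\lesssim r^{1-|\gamma|}$. By~\eqref{eq:tube} and~\eqref{eq:out},
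\[
\Big|\int\varphi_r(p-q)\Big|\le\big|\mu\big(\chi_r\cdot(\varphi_r\circ\pi)\big)\big|+Cr\,Q(1-\chi_r)\lesssim\delta r^{1-m/2}.
\]
The sum over $r$ is $O(\varrho^{\beta+1})$.

The function $U(y)=\int\varphi(z)(p-q)(z+y)\,dz$ has bounded $C^{\beta+1}$ norm, since one derivative can be placed on $\varphi$. So $\int(\varphi-T_\varrho\varphi)(p-q)=U(0)-T_\varrho U(0)=O(\varrho^{\beta+1})$. By Kantorovich duality, $W_1(p,q)\lesssim\varrho^{\beta+1}$.

\emph{Step 4: normal displacement.} Fix a coordinate $i$. Let $w=\Gamma'_i-\Gamma_i$ and $\omega=T_\varrho(\operatorname{sign}w)/T_\varrho q$. Since $T_\varrho q=q+O(\varrho)\asymp1$, we have $|\partial^\gamma\omega|\lesssim\varrho^{-|\gamma|}$. Define
\[
\psi(x)=\chi_\varrho(x)\,\omega(\pi x)\,\big(x_i-T_\varrho\Gamma_i(\pi x)\big).
\]
The last factor is $O(\varrho)$ on the support of $\chi_\varrho$, and its derivatives of order $l\ge1$ are $O(\varrho^{1-l})$. Applying~\eqref{eq:tube} to $\psi/\varrho$ gives $|\mu\psi|\lesssim\varrho^{\beta+1}$.

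As $|T_\varrho\Gamma_i-\Gamma_i|\lesssim\varrho^{\beta+1}$, we have
\[
P\psi=O(\varrho^{\beta+1}),\qquad Q\psi=\int\chi_\varrho(\Gamma')\,\omega wq+O(\varrho^{\beta+1}).
\]
Since $|w|\lesssim\dist(\Gamma',M)$, inequality~\eqref{eq:far} lets us drop the cutoff at a cost of $O(\varrho^{\beta+1})$. Thus $|\int\omega wq|\lesssim\varrho^{\beta+1}$. On the other hand,
\[
\int\omega wq=\int(\operatorname{sign}w)\,T_\varrho w+O(\varrho\|w\|_{L^1})=(1+O(\varrho))\|w\|_{L^1}+O(\varrho^{\beta+1}).
\]
Hence $\|w\|_{L^1}\lesssim\varrho^{\beta+1}$, and~\eqref{eq:split} completes the proof.
\end{proof}

\end{document}
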